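# Curvature Coupling Rules Out Nesterov's Rate for Momentum Langevin Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Momentum lowers the cost of minimizing a smooth strongly convex function from $\kappa$ to $\sqrt\kappa$ steps, where $\kappa$ is the condition number. With suitable Gaussian noise, Nesterov's recursion also samples every Gaussian target at this rate, with no bias. The known obstructions for general targets concern heavy-ball schemes, which already fail to accelerate optimization. They do not reach Nesterov's method.

We prove that no constant-parameter method with one momentum variable, one gradient per step, and additive Gaussian noise attains the $\sqrt\kappa$ rate. In every dimension $d\ge4$, reaching and keeping a small constant Wasserstein error takes

$$\Omega\big(\kappa^{3/5}/\log^4\kappa\big)$$

iterations, even from a warm start. Any tuning that is fast enough to beat this bound has a large stationary bias on some $C^\infty$ target, from every initialization.

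The mechanism is a one-way curvature coupling. A ripple below the resolution of the method heats a stiff coordinate. The heat exerts a non-gradient force on two slow coordinates, and weak friction lets them spin out of equilibrium. This effect vanishes both for Gaussian targets and without noise.

## 1 Introduction

Consider a target $\pi\propto e^{-V}$ on $\mathbb R^d$ with

$$\alpha I\preceq\nabla^2V\preceq\beta I,\qquad\kappa=\beta/\alpha.\tag{1}$$

Write $g_k=\nabla V(X_k)$. A *momentum Langevin method* is a recursion

$$X_{k+1}=X_k+(1-\theta)(X_k-X_{k-1})-sg_k-b(g_k-g_{k-1})+\xi_{k+1},\tag{2}$$

$$\xi_{k+1}=\ell\,(Z_{k+1}+e_1Z_k+e_2Z_{k-1}).\tag{3}$$

The $Z_k$ are independent $N(0,I_d)$ vectors, $\ell\ge0$, and the roots of $t^2+e_1t+e_2$ lie in the closed unit disc. The initial pair $(X_0,X_1)$ has finite second moments, and $(X_0,X_1,Z_0,Z_1)$ is independent of $(Z_k)_{k\ge2}$. All six real parameters may depend on $\alpha$, $\beta$, $d$ and the accuracy. We call $\theta$ the friction, $s$ the step, and $b$ the gradient damping.

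Any translation-equivariant scheme with a position, a momentum, constant scalar coefficients, one gradient evaluation and fresh isotropic Gaussian noise reduces to (2). One eliminates the momentum and lets $X_k$ be the query point. The resulting noise is 2-dependent, so the Fejér–Riesz theorem writes it as (3). Only the convention for the initial law may change. The class contains:

- the unadjusted Langevin algorithm (ULA) and the scheme of Leimkuhler and Matthews (2013);
- the Euler, exponential Euler and Strang discretizations of kinetic Langevin dynamics;
- the Euler discretization of the high-resolution dynamics of Li et al. (2022);
- Nesterov's method with noise in either sequence, for which $b=(1-\theta)s$.

For ULA the role of $\kappa$ is settled. Pedrotti and Whalley (2026) proved a mixing bound of order $\kappa\sqrt d/\epsilon$, up to a logarithm, and Dewasurendra (2026) proved that it is sharp. Whether momentum can replace $\kappa$ by $\sqrt\kappa$ is a long-standing question (Ma et al., 2021). It does so in continuous time (Cao et al., 2023), and for a sampler with state-dependent bounces (Chen et al., 2026).

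Bou-Rabee (2026) and Sharma (2026) obtained negative answers for schemes with heavy-ball structure. Their proofs start from cycles of the noiseless recursion. Nesterov's method has no such cycles, so it has remained possible that the right noise turns it into an accelerated sampler.

We rule this out. Our first theorem shows that small stationary bias forces

$$|\theta|+\sqrt{\alpha s}\ \ge\ (\beta s)^3/\log^{17}\kappa,$$

whatever the gradient damping and the noise. An accelerated tuning has $\beta s\asymp1$ and $\theta\asymp\kappa^{-1/2}$, and violates this by a polynomial factor. Our second theorem turns the inequality into the $\kappa^{3/5}$ iteration bound. Table 1 compares the results.

**Table 1.** Condition-number dependence under (1). Logarithms are suppressed.

| Result | Methods | Conclusion | Source of the obstruction |
|---|---|---|---|
| Dewasurendra (2026) | Constant-step ULA | $\Omega(\kappa\sqrt d/\epsilon)$ | Stationary bias |
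| Bou-Rabee (2026); Sharma (2026) | Heavy-ball structure | No $\sqrt\kappa$ rate from a cold start | Noiseless cycles |
| Chen et al. (2026) | Proximal bouncy particle sampler, outside (2) | $O(\sqrt\kappa\,d^{1/4})$ from a warm start | None |
| This work | All of (2), including Nesterov's method | $\Omega(\kappa^{3/5})$ for $d\ge4$, also from a warm start | Stationary bias |

**Relation to earlier mechanisms.** The idea of reading a stiffer statistic through a soft mean is due to Dewasurendra (2026), and Lemma 2 is a variant of it. Lemma 4 adapts the roots-of-unity cycles of Goujaud et al. (2023). Our averaging argument uses perturbed test functions (Papanicolaou et al., 1977). Three further ideas guided the construction:

- an integrator does work on the system it simulates (Sivak et al., 2013);
- position-dependent heating drives currents (Büttiker, 1987);
- acceleration is fragile under oracle errors (Devolder et al., 2014).

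What is new is a strongly convex target on which exact gradients and the method's own noise produce such an error, and a proof covering every tuning.

## 2 Stationary bias geometry

On a quadratic of curvature $\lambda$, the characteristic polynomial of (2) is

$$\chi_\lambda(t)=(t-1)(t-1+\theta)+\lambda\{st+b(t-1)\}.$$

We consider only *stable* methods, for which its roots lie in the open unit disc for all $\lambda\in[\alpha,\beta]$. Put $\Gamma_\lambda=\theta+\lambda b$. Stability gives $0<\Gamma_\lambda<2$, $\chi_\lambda(1)=\lambda s>0$ and $\chi_\lambda(-1)=4-2\Gamma_\lambda-\lambda s>0$. For $\kappa\ge2$ it follows that

$$0<s<4/\beta,\qquad|b|\le4/\beta.\tag{4}$$

We measure the long-run error by

$$\mathfrak B(V)=\inf\ \liminf_{n\to\infty}\frac1n\sum_{k=1}^n\alpha W_2^2(\operatorname{Law}X_k,\pi),$$

where the infimum is over initial laws. Gaussian targets show no conflict between speed and bias.

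**Proposition 1 (Gaussian acceleration).** *Take $s=1/\beta$, $\theta=2/(\sqrt\kappa+1)$, $b=(1-\theta)s$ and*

$$\xi_k=\sqrt{\theta s/2}\,(Z'_k+Z'_{k-1})+\sqrt{b/2}\,(Z''_k-Z''_{k-2}),$$

*with independent standard Gaussian sequences $Z',Z''$. For every quadratic satisfying* (1), *the recursion has spectral radius at most $1-\kappa^{-1/2}$ and stationary law exactly $\pi$.*

Appendix E gives the calculation.

Errors in stiff coordinates barely affect $\alpha W_2^2$, so we need to transfer them to a soft one. Fix a nonzero smooth $\psi:\mathbb R\to[0,1]$ supported in $[1,2]$. For $u$ in $\mathbb R$ or $\mathbb R^2$, write $\psi(u)$ for $\psi(|u|)$. For a small constant $c_0$, put

$$U(x,u)=\tfrac12(x^2+|u|^2)-c_0\tanh(x)\psi(u).\tag{5}$$

**Lemma 2 (Soft readout).** *Rescale each coordinate by the square root of a number in $[\alpha,\beta]$, with $x=\sqrt{2\alpha}\,X^{(1)}$. Suppose that $V$ then equals $U(x,u)$ or $U(x,u)+\frac12y^2+\Psi(u,y)$, where $\Psi$ is smooth, $|\Psi|\le1$, and $\nabla\Psi$ is bounded. There are absolute constants $c_2\in(0,1)$ and $C$ with the following property. If $\mathfrak B(V)<\epsilon_0:=(c_0c_2)^2/2$, then* (2) *has a stationary solution, with all moments finite, such that*

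$$\mathbb E\psi(u)\ge c_2,\qquad\mathbb Ex^2\le C.$$

*Proof.* The Feller chain $(X_{k-1},X_k,Z_{k-1},Z_k)$ is a stable linear recursion with Gaussian noise and bounded forcing. Its Cesàro averages are tight, and their limit points are invariant laws with all moments. Since $W_2^2(\cdot,\pi)$ is convex and lower semicontinuous, one such law has $\alpha W_2^2<\epsilon_0$. This bounds $\mathbb Ex^2$ and gives $|\mathbb Ex-\mathbb E_\pi x|\le c_0c_2$.

Taking expectations in (2) gives $\mathbb E\nabla V=0$, which also holds under $\pi$. Hence both laws satisfy

$$\mathbb Ex=c_0\,\mathbb E[\operatorname{sech}^2(x)\psi(u)].$$

In the rescaled coordinates, $\pi$ has density comparable to the standard Gaussian. So $\mathbb E_\pi x\ge2c_0c_2$ for an absolute $c_2$. Therefore $c_0\mathbb E\psi\ge\mathbb Ex\ge c_0c_2$. ∎

Our aim is to make $\mathbb E\psi(u)$ small. If $y$ is averaged under its Gibbs conditional law, the mean force on $u$ is a gradient. Under (2) this can fail. Add a ripple $A(u)\nu^{-2}\cos(\nu y)$ with $\nu\ell\gg1$. The fresh noise randomizes its phase at every step, so it exerts almost no mean force on $u$. Yet it raises the variance of $y$ in proportion to $A(u)^2$. A curvature term $\frac12m(u)y^2$ then produces a mean force proportional to $-A^2\nabla m$, which need not be a gradient.

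## 3 Bias at low friction

**Theorem 3 (Friction barrier).** *There are universal constants $c,\kappa_0>0$ with the following property. Let $d\ge4$ and $\kappa\ge\kappa_0$, and let a stable method satisfy*

$$|\theta|+\sqrt{\alpha s}\le(\beta s)^3/\log^{17}\kappa.\tag{6}$$

*Then some $C^\infty$ potential satisfying* (1) *has $\mathfrak B(V)\ge cd$.*

The quantity $\mathfrak B$ is superadditive over product blocks. So it suffices to find a potential in dimension at most four with $\mathfrak B\ge\epsilon_0$, take $\lfloor d/4\rfloor$ copies, and pad with Gaussians. For the rest of this section, assume that no such potential exists.

Rescale space so that $\beta$ is a large absolute constant $\beta_0$. We first fix the constant $c_1$ of Lemma 4, then take $c_0$ and $1/\beta_0$ small, and finally take $\kappa$ large. The symbols $\lesssim$ and $\asymp$ hide universal constants. The symbol $o(1)$ refers to $\kappa\to\infty$, uniformly in the method. With $L=\log\kappa$, hypothesis (6) gives

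$$|\theta|+\sqrt{\alpha s}\le\delta:=s^3/L^{16},\qquad\alpha\le s^5,\qquad\alpha\le\delta.\tag{7}$$

We must have $\ell>0$, since otherwise $X_k\to0$ for $V(X)=\alpha X^2/2$. The next lemma removes methods close to the heavy ball.

**Lemma 4 (Divergent spirals).** *There is an absolute $c_1>0$ such that, if $\ell>0$ and $|\theta|,|b|\le c_1s$, some planar $C^\infty$ potential satisfying* (1) *has $\mathfrak B(V)=\infty$.*

Appendix A gives the proof. Since $|\theta|=o(s)$ and $\Gamma_\beta>0$, we conclude that $b>c_1s$.

Put $a=b/(1-\theta)$ and $h=\sqrt{s-\theta a}$, so that $a\asymp b$ and $h\asymp\sqrt s$. A prime denotes the next time step. Recursion (2) is equivalent to

$$\begin{aligned}X&=q+\ell Z,\qquad g=\nabla V(X),\\ p'&=(1-\theta)p-hg+\sigma_0Z,\\ q'&=q+hp'-ag+\sigma_1Z,\end{aligned}\tag{8}$$

where $Z$ is independent of the current state $(q,p)$. Eliminating $p$ and matching (3) gives

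$$\sigma_1=\ell\{1-e_2/(1-\theta)\},\qquad h\sigma_0=\ell(e_1+2-\theta)-\sigma_1.$$

In particular, $|\sigma_1|\le3\ell$.

**Lemma 5 (Noise level).** *We have $b\lesssim\ell^2\lesssim1$ and $\sigma_0^2\lesssim\delta$. In every stationary solution supplied by Lemma 2, the momentum $p_x$ of the soft coordinate satisfies $\mathbb Ep_x^2\lesssim1$.*

Appendix B proves this with a two-dimensional readout.

We next describe a stiff coordinate $y$. Put

$$\gamma=\min(b,s/b),\qquad v=\ell^2/\gamma.$$

The preceding bounds give

$$s\lesssim\gamma\le\sqrt s,\qquad\sqrt s+b\lesssim\ell\lesssim1.\tag{9}$$

If the gradient in this coordinate is $my+r$, its state $w=(q,p)^\top$ obeys

$$w'=M_mw+\mathsf n_mZ-Br,\tag{10}$$

where

$$M_m=\begin{pmatrix}1-m(s+b)&h(1-\theta)\\-mh&1-\theta\end{pmatrix},\quad B=\begin{pmatrix}s+b\\h\end{pmatrix},\quad\mathsf n_m=\begin{pmatrix}h\sigma_0+\sigma_1\\\sigma_0\end{pmatrix}-m\ell B.$$

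For $m\in[1/2,2]$, both $|B|$ and $|\mathsf n_m|$ are $O(\ell)$. On symmetric matrices, define $\mathcal R_mQ=\sum_{j\ge0}M_m^jQ(M_m^\top)^j$. Put

$$v_0(m)=\ell^2+(\mathcal R_m\mathsf n_m\mathsf n_m^\top)_{11},\qquad v_1(m)=(\mathcal R_mBB^\top)_{11}.$$

Thus $v_0$ is the stationary variance of $y$ at curvature $m$, and $v_1$ is the variance added by a white force of unit variance.

**Lemma 6 (Stiff block).** *Uniformly for $m\in[1/2,2]$, and for each fixed $i\ge0$,*

$$\|M_m^j\|\lesssim e^{-c\gamma j},\quad\|\partial_m^i\mathcal R_m\|\lesssim\frac1\gamma,\quad\|\partial_m^i\mathcal R_mBB^\top\|\lesssim\frac s\gamma,\quad v_1(m)\asymp\frac s\gamma.$$

Appendix C gives the proof.

We now build the target. For $u\in\mathbb R^2$, let $u^\perp=(-u_2,u_1)$ and define the vortex field

$$f(u)=\psi(u)\,u^\perp/|u|^2.$$

It can be written as

$$f=-\mathsf a\,\nabla\tanh(u_2)-\nabla\mathsf c,\tag{11}$$

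where $\mathsf a\ge1$ and $\mathsf a,\mathsf c$ are bounded with all their derivatives. To see this, start from

$$\mathsf c=-\int_{-\infty}^{u_1}f_1(t,u_2)\,dt,\qquad\mathsf a=-(f_2+\partial_2\mathsf c)\cosh^2u_2,$$

which vanish for $|u_2|\ge2$. Then add a large constant $C$ to $\mathsf a$ and subtract $C\tanh u_2$ from $\mathsf c$.

Choose

$$\lambda_*=\frac\delta{\ell^2},\quad\zeta=\frac\gamma{L^3\ell},\quad\nu=\frac L\ell,\quad\tau=\frac{s\ell}{L^7},\quad R=L\sqrt v.$$

Let $T(y)=R^2T_0(y/R)$, where $T_0\in C_c^\infty$ is fixed and equals $y^2$ on $[-1,1]$. Define

$$m(u)=1+\zeta\tanh u_2,\quad A(u)=2\nu\sqrt{\frac{\tau\mathsf a(u)}{\zeta v_1(m(u))}},\quad S(u)=\tau\mathsf c(u)-\frac12\int_1^{m(u)}v_0.$$

In the coordinates $x=\sqrt{2\alpha}X^{(1)}$, $u=\sqrt{\lambda_*}(X^{(2)},X^{(3)})$ and $y=X^{(4)}$, the potential is

$$\begin{aligned}V&=U(x,u)+\tfrac12y^2+\Psi(u,y),\\ \Psi(u,y)&=\tfrac12\{m(u)-1\}T(y)+A(u)\nu^{-2}\cos(\nu y)+S(u).\end{aligned}\tag{12}$$

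The choices of $A$ and $S$ and identity (11) give

$$-\frac12\Big\{v_0(m)+\frac{A^2}{2\nu^2}v_1(m)\Big\}\nabla m-\nabla S=\tau f.\tag{13}$$

This potential is admissible. By (9), $\zeta$ and $\zeta R^2$ are $O(1/L)$, and $\nu\ge1$. By Lemma 6, $A$, $S$ and their derivatives are $O(1/L)$. Hence $\Psi$ and its first two derivatives are $O(1/L)$. The Hessian in the rescaled coordinates therefore lies between $\frac12I$ and $\frac32I$. Also $2\alpha\le\lambda_*\le1$ by (7) and (9), so (1) holds.

Take the stationary solution from Lemma 2. Let $\bar x,\bar u$ be the rescaled $q$-components of the three slow coordinates, and put

$$z=(\bar x,\bar u,p_x,p_u)\in\mathbb R^6,\qquad\mathcal H=p_u\cdot\nabla_{\bar u}-\nabla_uU(\bar x,\bar u)\cdot\nabla_{p_u}.$$

One step advances the flow of $\mathcal H$ by approximately $\omega=h\sqrt{\lambda_*}$. Note that

$$\omega\lesssim\sqrt\delta,\qquad\delta/\omega\asymp s\ell/L^8=o(1).\tag{14}$$

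**Lemma 7 (Averaging).** *For each fixed $\Theta\in C_c^\infty(\mathbb R^6)$ with $\mathcal H\Theta=0$,*

$$\big|\mathbb E[f(\bar u)\cdot\nabla_{p_u}\Theta(z)]\big|\le C_\Theta/L.$$

Appendix D gives the proof. We apply the lemma to the angular momentum and the energy,

$$J=\bar u^\perp\cdot p_u,\qquad\mathcal E=U(\bar x,\bar u)+\tfrac12(p_x^2+|p_u|^2).$$

Both are annihilated by $\mathcal H$, because $U$ is radial in $u$. Fix $M,\eta_0>0$. Since $\int_0^\infty dt/(1+t)$ diverges, there is a smooth $\eta$ with values in $[0,1]$ that equals one on $(-\infty,M]$, vanishes eventually, and satisfies $|\eta'(t)|\le\eta_0/(1+t)$ for $t\ge M$. For $\Theta=J\eta(\mathcal E)$,

$$f\cdot\nabla_{p_u}\Theta=\psi(\bar u)\Big\{\eta(\mathcal E)+\eta'(\mathcal E)\frac{J^2}{|\bar u|^2}\Big\}\ge\psi(\bar u)\mathbf 1_{\{\mathcal E\le M\}}-2\eta_0.$$

Here we used $J^2/|\bar u|^2\le|p_u|^2\le2(1+\mathcal E)$. As $\eta_0$ is arbitrary, Lemma 7 gives

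$$\mathbb E[\psi(\bar u)\mathbf 1_{\{\mathcal E\le M\}}]=o(1)\quad\text{for each fixed }M.\tag{15}$$

It remains to show that some visits to the support of $\psi$ have bounded energy. Since $u=\bar u+\sqrt\delta Z^u$, Lemma 2 gives $\mathbb E\psi(\bar u)\ge c_3:=c_2/2$. Let $I=\lceil2/c_3^2\rceil$, and sum $\psi(\bar u)$ over $I$ times spaced by $\lfloor1/(I\omega)\rfloor$. The second moment of this sum is at least $I^2c_3^2$, and the diagonal terms contribute at most $I$. By stationarity, some lag $j$ with $j\omega\in[1/(2I),1]$ satisfies

$$\mathbb E[\psi(\bar u_0)\psi(\bar u_j)]\ge c_3^2/2.\tag{16}$$

Now $\nabla_uU+\nabla_u\Psi=u+O(1)$, and $\omega^2,|\theta|,a\lambda_*$ are all $O(\delta)$. So (8) updates $(\bar u,p_u)$ by a constant matrix within $O(\delta)$ of the rotation by $\omega$, a forcing term bounded by $C\omega$, and Gaussian noise of variance $O(\delta)$. By (14), with probability $1-o(1)$,

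$$\bar u_j=\cos(j\omega)\bar u_0+\sin(j\omega)p_{u,0}+o(1)(|\bar u_0|+|p_{u,0}|)+O(1).$$

On this event, $|\bar u_0|,|\bar u_j|\le2$ forces $|p_{u,0}|\le CI$. Lemmas 2 and 5 bound $\mathbb E(\bar x^2+p_x^2)$. Markov's inequality and (16) therefore give a universal $M$ with

$$\mathbb E[\psi(\bar u)\mathbf 1_{\{\mathcal E\le M\}}]\ge c_3^2/4.$$

This contradicts (15) and proves Theorem 3.

## 4 An iteration lower bound

Theorem 3 forces either a small step or a large friction. Both slow down a soft Gaussian coordinate.

**Theorem 8 (No $\sqrt\kappa$ rate).** *There are universal constants $c,\kappa_0>0$ with the following property. Let $d\ge4$, $\kappa\ge\kappa_0$ and $0<\epsilon\le c\sqrt d$, and fix a stable method. Suppose that every $C^\infty$ potential satisfying* (1) *admits an initial law for which*

$$\sqrt\alpha\,W_2(\operatorname{Law}X_k,\pi)\le\epsilon\quad\text{for all }k\ge N.\tag{17}$$

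*For $V(X)=\alpha|X|^2/2$, suppose that* (17) *still holds after both initial points are translated by some vector of length $4\epsilon/\sqrt\alpha$. Then*

$$N\ge\kappa^{3/5}/\log^4\kappa.$$

The initial law may depend on $V$, and its marginals may equal $\pi$. For constant $\epsilon$, the translate of the Gaussian target has bounded Rényi divergence from it. The theorem thus covers warm starts. It excludes every guarantee of the form $C(d,\epsilon)\kappa^r$ with $r<3/5$.

*Proof.* Assume $N\le\kappa$, since otherwise there is nothing to prove. The means of the two Gaussian runs differ by $\mu_k$ times the translation, where $\mu_0=\mu_1=1$ and $|\mu_N|\le1/2$. Summing the recursion gives

$$\mu_{k+1}-1=(1-\Gamma_\alpha)(\mu_k-1)-Q_k,\qquad Q_k=\alpha s\sum_{j=1}^k\mu_j.$$

Let $k+1\le N$ be the first index with $|\mu_{k+1}-1|\ge1/2$. Then $0<Q_1<\dots<Q_k\le\frac32N\alpha s$, and

$$\frac12\le\Big|\sum_{j=0}^{k-1}(1-\Gamma_\alpha)^jQ_{k-j}\Big|\le Q_k\min(N,2/\Gamma_\alpha).$$

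For $\Gamma_\alpha>1$, the last inequality holds because the terms alternate and decrease. Hence

$$N^2\alpha s\ge1/3,\qquad\Gamma_\alpha\le6N\alpha s.$$

By (4), $|b|\alpha\le4/\kappa\le12N\alpha s$. It follows that $|\theta|+\sqrt{\alpha s}\le20N\alpha s$.

Condition (17) gives $\mathfrak B(V)\le\epsilon^2$ for every $V$. For small $c$, Theorem 3 shows that (6) fails. Therefore

$$\frac{20N}\kappa\ge\frac{(\beta s)^2}{\log^{17}\kappa}\ge\frac{\kappa^2}{9N^4\log^{17}\kappa}.$$

So $N^5\ge\kappa^3/(180\log^{17}\kappa)$, which proves the claim. ∎

## 5 Discussion

The recursion (2) attains $\sqrt\kappa$ for nonlinear optimization and for Gaussian sampling, but not for nonlinear sampling. Gradient damping removes numerical heat from stiff coordinates. It is weak in slow coordinates, however, and the target (12) passes part of that heat to them as work. Only the friction $\theta$ can remove it there.

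The cubic power has a heuristic explanation. In units with $\beta=1$, a Nesterov tuning generates heat of order $s^2$ per step and raises the stiff temperature by order $s$. An engine running on that temperature difference delivers work of order $s^3$. This suggests that $3/5$ is the true exponent for the class. We have not proved a matching upper bound.

The theorems concern constant-parameter recursions that remain accurate after they mix. They leave open restarts, time-varying or random coefficients, several momentum variables, and accept–reject or bounce corrections. A sampler with the $\sqrt\kappa$ rate must use some ingredient outside (2)–(3).

## A Divergent spirals

We prove Lemma 4, identifying $\mathbb R^2$ with $\mathbb C$. Choose an integer $n\asymp s^{-1/2}$ with $|e^{2\pi i/n}-1|^2\in[s/2,2s]$. Solving $\chi_\lambda(t)=0$ for a complex curvature gives

$$\lambda=\frac{2-t-t^{-1}-\theta(1-t^{-1})}{s+b(1-t^{-1})}.$$

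At $t=e^{2\pi i/n}$ this equals $s^{-1}|t-1|^2\{1+O(c_1\sqrt s)\}$. By continuity, for $t=\rho e^{2\pi i/n}$ with some $\rho>1$, we have

$$\operatorname{Re}\lambda\in[1/3,3],\qquad n|\operatorname{Im}\lambda|\le Cc_1.$$

In polar coordinates, let $V_1=n^{-1}(\operatorname{Im}\lambda)\,r^2\sin(n\varphi)$, multiplied by a smooth radial cutoff that vanishes near zero and equals one for $r\ge1/2$. Its Hessian is $O(c_1)$. At the points $x_k=t^k$, $k\ge0$, its gradient is $i(\operatorname{Im}\lambda)x_k$.

For small $r_0$, the balls $B(x_k,2r_0\rho^k)$ are disjoint. In each ball, subtract from $V_1$ its first-order Taylor remainder at $x_k$, multiplied by a rescaled cutoff equal to one on $B(x_k,r_0\rho^k)$. The Hessian remains $O(c_1)$. Adding $\frac12(\operatorname{Re}\lambda)|x|^2$ gives, for small $c_1$, an admissible $V$ with

$$\nabla V(x)=\lambda x_k+(\operatorname{Re}\lambda)(x-x_k)\quad\text{on }B(x_k,r_0\rho^k).$$

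Thus $(x_k)$ solves the noiseless recursion. Inside these balls, $X_k-x_k$ follows the stable linear recursion of curvature $\operatorname{Re}\lambda$.

Condition on the initial data. There are values of $Z_2,Z_3$ that give $X_2=x_2$ and $X_3=x_3$. Continue with values that make $\xi_k=0$ for $4\le k\le k_1$. These values are $O(k)$ by the root condition in (3).

With positive probability, $Z_2,\dots,Z_{k_1}$ lie in an arbitrarily small neighborhood of those values, and $|Z_k|\le k$ for all $k>k_1$. If $k_1$ is large, stability and induction then give $|X_k-x_k|=O(k)<r_0\rho^k$ for all $k\ge k_1$. Hence $\mathbb E|X_k|^2\to\infty$ from every initial law. ∎

## B The noise level

We prove Lemma 5. Write $\|\cdot\|$ for the $L^2$ norm. In this appendix, $C$ and the $O(\cdot)$ constants do not depend on $c_0$, $c_1$ or $\beta_0$.

Apply Lemma 2 to $V=U(x,y)$, with $y=X^{(2)}$. Since $y=q+\ell Z$,

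$$c_2\le\mathbb P(|y|\le2)\le2/\ell,$$

so $\ell\le C$. Also $\mathbb Ey^2\ge\mathbb E\psi(y)\ge c_2$.

### B.1 A virial inequality

Consider any coordinate of a stationary solution, and let $\Delta=q'-q$. Stationarity of $\mathbb E[qp]$ and $\mathbb Eq^2$ gives

$$\mathbb E[\Delta p']=\theta\,\mathbb E[qp]+h\,\mathbb E[qg],$$

$$h(1-\theta)\mathbb E[qp]=(h^2+a)\mathbb E[qg]-\tfrac12\|\Delta\|^2.$$

Eliminate $\mathbb E[qp]$. Then use $\Delta=hp'-ag+\sigma_1Z$, $\mathbb E[Zp']=\sigma_0-h\mathbb E[Zg]$, and $|\theta|\le h^2$. Young's inequality yields

$$h^2\|p\|^2\le C\{h^2(\|q\|+\ell)\|g\|+a^2\|g\|^2+\ell h|\sigma_0|+h^2\ell^2\}.\tag{18}$$

For the soft coordinate of any solution from Lemma 2, we have $\|q\|\le C/\sqrt\alpha$ and $\|g\|\le C\sqrt\alpha$. So (18) gives

$$\|p_x\|^2\le C(1+|\sigma_0|/h).$$

The identity $\|p'+hg\|^2=(1-\theta)^2\|p\|^2+\sigma_0^2$ and (7) give

$$\sigma_0^2\le C\delta(1+\|p_x\|^2).$$

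Since $\delta\le h^2$, these imply $\|p_x\|\le C$ and $\sigma_0^2\le C\delta$.

For the coordinate $y$, we have $\|g\|\le C(\|q\|+\ell)$. Then (18) becomes

$$h^2\|p\|^2\le C(h^2+a^2)\|q\|^2+C(\ell^2+\delta).\tag{19}$$

### B.2 Energy balance

For the coordinate $y$, put

$$\Phi(q)=-c_0\tanh(\bar x)\psi(q),\qquad H=\tfrac12(p^2+q^2-hpq)+\Phi(q).$$

Let $\hat g=q+\Phi_q(q)$, $\hat p=p-h\hat g$ and $\hat q=q+h\hat p$. Note that $|\Phi_q(q)|\le Cc_0|q|$. We split one step into four moves.

**The conservative move.** Moving to $(\hat q,\hat p)$ changes the quadratic part of $H$ by exactly $-h\hat p\Phi_q-\frac12h^2\hat g\Phi_q$. It changes $\Phi$ by $h\hat p\Phi_q+O(c_0h^2\hat p^2)$. The total is $O(c_0h^2(p^2+q^2))$.

**The damping move.** We have $\partial_qH(\hat q,\hat p)=\hat g+O(h|\hat p|)$. So replacing $\hat q$ by $\hat q-a\hat g$ changes $H$ by at most $-aq^2/4+Cah^2(p^2+q^2)$.

**Noise and friction.** Given the state, $g-\hat g$ has mean $O(\ell^2)$ and second moment $O(\ell^2)$. The remaining displacement to $(q',p')$ therefore has conditional mean $O(\delta|p|+h\ell^2)$ in $p$ and $O(h\delta|p|+(h^2+a)\ell^2)$ in $q$. Its conditional second moment is $O(\ell^2+\delta+\delta^2p^2)$. At the starting point of this move, $\partial_pH=O(|p|+|q|)$ and $\partial_qH=O(|q|+h|p|)$. The conditional mean change is thus at most

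$$C\{\delta(p^2+q^2)+\ell^2(h|p|+h|q|+a|q|)+\ell^2+\delta\}.$$

**The soft move.** Updating $\bar x$ contributes at most

$$\mathbb E|\bar x'-\bar x|\le C(\delta+\sqrt\alpha\,\ell)\le C(\delta+\ell^2).$$

By stationarity, the four expected changes sum to zero. Young's inequality gives

$$\frac a4\|q\|^2\le C(c_0+a)h^2(\|p\|^2+\|q\|^2)+Ca^2\|q\|^2+C(\ell^2/c_0+\delta).$$

Insert (19), and use $h^2\le2a/c_1$ and $h^2,a\le8/\beta_0$. The coefficient of $\|q\|^2$ on the right is then at most $Ca(c_0/c_1+1/\beta_0)$, which we make smaller than $a/8$. So $a\|q\|^2\lesssim\ell^2+\delta$. Since $\|q\|^2+\ell^2\ge c_2$ and $\delta=o(b)$, we obtain $b\lesssim\ell^2$. ∎

## C Stiff block calculations

We prove Lemma 6. For $m\in[1/2,2]$, we have $\Gamma_m\asymp b$ and $\chi_m(-1)\asymp1$.

### C.1 Decay

The eigenvalues $t_1,t_2$ of $M_m$ are the roots of $\chi_m$. The numbers $1-t_i$ have sum $\varsigma=\Gamma_m+ms\asymp b$ and product $ms$. Complex roots satisfy $|t_i|^2=1-\Gamma_m$. Real roots satisfy $ms/\varsigma\le1-t_i\le\varsigma<1$. In both cases $|t_i|\le1-c\gamma$.

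Next,

$$M_m^j=t_1^jI+\frac{t_1^j-t_2^j}{t_1-t_2}(M_m-t_1I),\qquad\|M_m-t_1I\|\lesssim\sqrt s+b.$$

Since $(t_1-t_2)^2=\varsigma^2-4ms$, either $|t_1-t_2|\gtrsim\sqrt s+b$ or $b\asymp\sqrt s$. In the second case $\gamma\asymp\sqrt s+b$, and the quotient is at most $j(1-c\gamma)^{j-1}$ in modulus. Both cases give $\|M_m^j\|\lesssim e^{-c\gamma j}$, after reducing $c$. Hence $\|\mathcal R_m\|\lesssim1/\gamma$.

### C.2 Response to a white force

Up to sign, the transfer functions from $r$ to $q$ and $p$ in (10) are

$$\frac{\frac s2(t+1)+(b+\frac s2)(t-1)}{\chi_m(t)},\qquad\frac{h(t-1)}{\chi_m(t)}.$$

By the identities (24) of Appendix E, the diagonal entries of $\mathcal R_mBB^\top$ are

$$v_1=\frac s{2m\Gamma_m}+\frac{(2b+s)^2}{2\Gamma_m\chi_m(-1)}\asymp\frac s\gamma,\qquad\frac{2h^2}{\Gamma_m\chi_m(-1)}\lesssim\frac s\gamma.$$

The matrix is positive semidefinite, so its norm is $O(s/\gamma)$.

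### C.3 Derivatives

The map $Q\mapsto Q-M_mQM_m^\top$ on symmetric matrices has determinant

$$(1-t_1^2)(1-t_2^2)(1-t_1t_2)=\chi_m(1)\chi_m(-1)\Gamma_m\asymp sb.$$

By Cramer's rule, $\mathcal R_m$ and $\mathcal R_mBB^\top$ are polynomials of bounded degree in $m$, divided by this cubic. On $[1/2,2]$, each derivative of a polynomial of bounded degree is at most a constant times its supremum. The derivative bounds follow. ∎

## D Averaging the stiff coordinate

We prove Lemma 7. Here $w=(q,p)^\top$ is the state of $y$, and $\mathcal F=\sigma(z,w)$. Split the fresh noise as $Z=(Z^{\rm sl},Z^y)$. Call an error *negligible* if each of its fixed moments is smaller than every power of $1/\kappa$. By (7) and (9), all scales are polynomial in $\kappa$, so negligible errors can be dropped.

### D.1 Tails and the frozen covariance

Since $\nu y=\nu q+LZ^y$, the conditional means of

$$\cos\nu y,\qquad\sin\nu y,\qquad Z^y\sin\nu y,\qquad\sin^2\nu y-\tfrac12\tag{20}$$

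given $(\mathcal F,Z^{\rm sl})$ are $O(Le^{-L^2/2})$. They are therefore negligible.

Iterate (10) backward in the two-sided stationary solution, with curvature $1$ and

$$r=\tfrac12\{m(u)-1\}\,\partial_yT(y)-A(u)\nu^{-1}\sin\nu y.$$

For $n\ge2$, the Gaussian sum has $L^n$ norm $O(\sqrt{nv})$ by Lemma 6. The ripple sum has the same bound, by (20), Azuma's inequality and $A/\nu\le\ell$. Since $|\partial_yT|\lesssim|y|$, the remaining sum has $L^n$ norm at most

$$C\zeta|B|\gamma^{-1}\|y\|_n\lesssim L^{-3}\|y\|_n.$$

Absorbing this term gives $\|w\|_n+\|y\|_n\lesssim\sqrt{nv}$. Thus $\mathbb P(|y|>R)\le e^{-cL^2}$, and replacing $T(y)$ by $y^2$ makes a negligible error.

From now on, $m$ and $A$ are evaluated at $\bar u$. Define

$$\Sigma(\bar u)=\mathcal R_m\Big(\mathsf n_m\mathsf n_m^\top+\frac{A^2}{2\nu^2}BB^\top\Big),\qquad D=ww^\top-\Sigma(\bar u).$$

Lemma 6 and (9) give

$$\|\Sigma\|\lesssim v,\qquad\|\nabla\Sigma\|\lesssim v(\zeta+s)\lesssim v\gamma/\sqrt s.$$

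Let

$$\tilde w=M_mw+\mathsf n_mZ^y+A\nu^{-1}B\sin\nu y,\qquad\tilde D=\tilde w\tilde w^\top-\Sigma(\bar u).$$

Both $D$ and $\tilde D$ are $O(v)$ in each fixed $L^n$. The matrix $\tilde D$ does not involve $Z^{\rm sl}$. By (20), up to a negligible error,

$$\mathbb E[\tilde D\mid\mathcal F]=M_mDM_m^\top.\tag{21}$$

Finally, $u-\bar u=\sqrt\delta Z^u$, so

$$\|w'-\tilde w\|_2\lesssim|B|\sqrt\delta\,(\zeta\sqrt v+\ell)\lesssim\sqrt{\delta\gamma v}.$$

### D.2 One step of the slow coordinates

A *test function* is a smooth function of $z$, possibly matrix-valued, that is supported in a fixed compact set and has derivatives of each order bounded independently of $\kappa$ and the method. Constants below may depend on these bounds.

Let $F=-\nabla_u\Psi(\bar u,y)$, so that $|F|\lesssim\ell$. Each of

$$|\theta|,\quad h\sqrt\alpha,\quad\alpha,\quad a\lambda_*,\quad\omega^2,\quad\sigma_0^2,\quad\lambda_*\sigma_1^2$$

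is $O(\delta)$. The Hessian of (12) is bounded, so (8) gives

$$z'-z=\omega\,\mathcal Hz+\omega(0,0,0,F)+\mathsf NZ^{\rm sl}+O\big(\delta(1+|z|+|Z|)\big),$$

where $\mathsf N$ is a constant matrix of norm $O(\sqrt\delta)$.

If either $z$ or $z'$ lies in a fixed compact set, then $|z|\lesssim1+|Z|$ and $|z'-z|\lesssim\sqrt\delta(1+|Z|)$. For every test function $G$, Taylor's theorem therefore gives

$$G(z')-G(z)=\omega\mathcal HG+\omega F\cdot\nabla_{p_u}G+\nabla G\cdot\mathsf NZ^{\rm sl}+O\big(\delta(1+|Z|^2)\big).\tag{22}$$

### D.3 Two corrector steps

Put $\Lambda=v\sqrt{\delta/s}=vs/L^8$. We claim that every symmetric matrix-valued test function $G$ satisfies

$$|\mathbb E\langle G,D\rangle|\lesssim\Lambda.\tag{23}$$

Define $P=\sum_{j\ge0}(M_m^\top)^jGM_m^j$. Then $P-M_m^\top PM_m=G$, and $\gamma P$ is a test function by Lemma 6. Stationarity gives

$$\mathbb E\langle P(z'),D'\rangle=\mathbb E\langle P(z),D\rangle.$$

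We replace $D'$ by $\tilde D$ on the left. By D.1, changing $w'$ to $\tilde w$ costs $O(\gamma^{-1}v\sqrt{\delta\gamma})=O(\Lambda)$. Changing $\Sigma(\bar u')$ to $\Sigma(\bar u)$ costs $O(\gamma^{-1}\|\nabla\Sigma\|_\infty\sqrt\delta)=O(\Lambda)$. Using (21), we obtain

$$\mathbb E\langle G,D\rangle=\mathbb E\langle P(z')-P(z),\tilde D\rangle+O(\Lambda).$$

Apply (22) to $\gamma P$. The term containing $Z^{\rm sl}$ has mean zero against $\tilde D$. The force term and the remainder contribute $O(v\gamma^{-1}(\omega\ell+\delta))$. This is $O(\Lambda)$, since $\omega\ell=h\sqrt\delta$ and $\gamma\gtrsim s$. A second use of (21) gives

$$\mathbb E\langle G,D\rangle=\frac\omega\gamma\,\mathbb E\langle G_1,D\rangle+O(\Lambda),\qquad G_1=M_m^\top\,\mathcal H(\gamma P)\,M_m.$$

The matrix $G_1$ is again a test function, so we may repeat the step. The term that remains is

$$O(v\omega^2/\gamma^2)=O(v\delta/s^2)=O(\Lambda).$$

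This proves (23).

Now take expectations in (22) with $G=\Theta$. Since $\mathcal H\Theta=0$,

$$\mathbb E[F\cdot\nabla_{p_u}\Theta]=O(\delta/\omega).$$

By (13) and (20), up to a negligible error,

$$\mathbb E[F\mid\mathcal F]=\tau f(\bar u)-\tfrac12D_{11}\nabla m.$$

The function $\zeta^{-1}\nabla m\cdot\nabla_{p_u}\Theta$ is a test function. Hence (14) and (23) give

$$\tau\,\big|\mathbb E[f\cdot\nabla_{p_u}\Theta]\big|\lesssim\zeta\Lambda+\delta/\omega\lesssim s\ell/L^8=\tau/L.$$

This proves Lemma 7. ∎

## E Gaussian targets

Let $Y$ be the stationary scalar autoregression with characteristic polynomial $\chi_\lambda$ and white noise of unit variance. The variables $Y_k+Y_{k-1}$ and $Y_k-Y_{k-1}$ are uncorrelated. The Yule–Walker equations give

$$\operatorname{Var}(Y_k\pm Y_{k-1})=\frac2{\Gamma_\lambda\chi_\lambda(\pm1)},\qquad\operatorname{Var}(Y_k-Y_{k-2})=\frac2{\Gamma_\lambda}.\tag{24}$$

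With the noise of Proposition 1, the stationary variance in an eigendirection of curvature $\lambda$ is therefore

$$\frac{\theta s}2\cdot\frac2{\Gamma_\lambda\lambda s}+\frac b2\cdot\frac2{\Gamma_\lambda}=\frac1\lambda.$$

The stationary law is Gaussian, centered at the minimizer, with independent eigendirections. So it equals $\pi$.

For these parameters,

$$\chi_\lambda(t)=t^2-(1-\lambda/\beta)\{(2-\theta)t-(1-\theta)\}.$$

Its discriminant is nonpositive for $\lambda\in[\alpha,\beta]$. Both roots then have squared modulus $(1-\theta)(1-\lambda/\beta)\le(1-\kappa^{-1/2})^2$. This proves Proposition 1. ∎
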